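# Resolution Limits of Graphical Dominance Analysis for Generic Separated Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chaffey and Sepulchre showed that a feedback loop has as many unstable poles as its two components together if their frequency-wise scaled graphs stay separated along a gain homotopy. We determine how far the homotopy can be relaxed for generic square real-rational systems whose graphs are separated at the nominal gain. Take such a loop with an additive pole count. Let $\varepsilon_p$ be the distance from its scaled graphs to those of non-additive loops of the same size, with at most $p$ unstable open-loop poles and any number of stable ones. Then $\varepsilon_p$ is bounded away from zero exactly when a winding quantity vanishes on every arc of the open-loop eigenloci. Otherwise $\varepsilon_p$ is within constant factors of $e^{-\pi\sqrt p}$ or of $e^{-\pi\sqrt{p/2}}$, or it decays exponentially, or it is eventually zero. The eigenloci decide between these cases, and all of them occur.

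## I. Introduction

For a linear system, dominance [2] is the number of poles in the open right half-plane. Chen, Chaffey and Sepulchre [1] studied it with a frequency-wise version of the scaled graph [3], [4]. Their Theorem 2 concerns a $p_1$-dominant $P$ and a $p_2$-dominant $C$ without unstable cancellations. It states that the positive feedback loop $P\,\#\,C$ is $(p_1+p_2)$-dominant if

$$\mathrm{SG}(\tau P(j\omega))\cap \mathrm{SG}^\dagger(C(j\omega))=\emptyset\quad\text{for all }\omega\text{ and all }\tau\in(0,1].\tag{1}$$

A related stability test appears in [5].

Separation at $\tau=1$ is well understood at the matrix level: it is necessary and sufficient for robust nonsingularity over symmetric regions [10]. It does not by itself fix the pole count [6]. Known ways of avoiding the homotopy supply further data, such as encirclements [6] or right half-plane zeros [7]. The scaled graph also discards the sign of the phase, which motivates signed graphs [8] and Davis–Wielandt shells [9]. We ask what *any* criterion can conclude from the original data of [1], namely the two graphs and the open-loop dominances.

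**Example 1.** Let $P(s)=1-\big(\frac{s+6}{s+1}\big)^4$ and $C=1$. The loop is stable and the graphs are separated at $\tau=1$. Condition (1) fails, since $P(2j)=65$ and $P(3j)=85/4$. Let $r_n$ be a best rational approximant of degree at most $n$ to $|x|$ on $[-1,1]$, and put

$$P_n(s)=\frac{P(s)+P(-s)}2+\frac{r_n(x)}{x}\cdot\frac{P(s)-P(-s)}2,\qquad x=\frac{9+s^2}{9-s^2}.$$

Up to $O(e^{-\pi\sqrt n})$, the response $P_n(j\omega)$ equals $P(j\omega)$ for $|\omega|\le3$ and its conjugate for $|\omega|\ge3$. The scaled graphs therefore agree to that accuracy at every frequency. The system $P_n$ has at most $n+4$ unstable poles, and for large $n$ closing the loop creates two more.

We prove that this construction is optimal up to a constant factor in the error, even against systems of unlimited order. More generally, for a generic multi-input multi-output (MIMO) system, a small change of the scaled graph can only reflect arcs of the eigenloci, up to a small error. At accuracy $\varepsilon$, each switch between a reflected and an unreflected arc costs $\pi^{-2}\log^2(1/\varepsilon)$ unstable poles to leading order (Theorem 1). This gives matching upper and lower bounds on the accuracy needed to certify a generic, separated, additive loop (Theorem 2). For generic separated loops it also gives the weakest replacement for (1) that tolerates a fixed error at every dominance (Corollary 1).

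The genericity assumption is explicit (Definition 1). It covers every single-input single-output (SISO) system whose Nyquist plot meets the real axis transversally for $0<\omega<\infty$. It excludes nonzero strictly proper systems with two or more channels.

The exponent comes from the rational approximation of $|x|$, studied by Newman [11] and Stahl [12]. Our lower bound adapts Newman's logarithmic integration and the harmonic measure arguments used for piecewise analytic functions, as in Gonchar [13]. The reflection of a single eigenvalue is the usual exchange of zeros between spectral factors of a matrix polynomial [15].

Section II states the problem. Sections III and IV describe the matrices and systems that nearly share a scaled graph. Section V contains the main results, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $\mathcal{RL}_\infty^{m\times m}$ is the set of proper real-rational matrices without imaginary poles. For such a matrix $G$, $\operatorname{dom}G$ is the number of poles in the open right half-plane $\mathbb C_+$, with McMillan multiplicity. The extended imaginary axis is regarded as a circle. $\Delta\arg$ is the increment of a continuous argument as $\omega$ increases from $0$ to $\infty$. We write $L=\log(1/\varepsilon)$. The letter $K$ denotes positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the nominal data.

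## II. Scaled Graph Separation and Problem Formulation

### A. Definitions

For $A\in\mathbb C^{m\times m}$, write $H=A+A^*$ and $Q=A^*A$, and let

$$\mathrm{SG}(A)=\{z\in\mathbb C:\ \operatorname{Re}z=\operatorname{Re}u^*Au,\ |z|=\|Au\|\text{ for some unit vector }u\}.$$

This is the set of [1], with $0$ adjoined when $A$ is singular. It contains the eigenvalues of $A$ and their conjugates. We use three further properties.

- **(S1)** For real $c$, we have $|z-c|=\|(A-cI)u\|$. Thus the largest and smallest distances from $c$ to $\mathrm{SG}(A)$ are the extreme singular values of $A-cI$.
- **(S2)** The Hausdorff distance satisfies $d_H(\mathrm{SG}(A),\mathrm{SG}(A'))\le\|A-A'\|$. Indeed, in the real inner product, $\operatorname{Re}z$ is the component of $Au$ along $u$, and $|\operatorname{Im}z|$ is the length of the remainder.
- **(S3)** $\mathrm{SG}(A)$ is determined by the numerical range of $H/2+jQ$, which is convex; compare [14]. Hence it is invariant under unitary similarity and under $A\mapsto A\otimes I$.

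A pair $P,C\in\mathcal{RL}_\infty^{m\times m}$ is *separated* if (1) holds at $\tau=1$. Equivalently, $zz'\ne1$ for all $\omega$, all $z\in\mathrm{SG}(P(j\omega))$ and all $z'\in\mathrm{SG}(C(j\omega))$. The pair is *additive* if $P\,\#\,C$ is well-posed, has no imaginary poles, and has dominance $\operatorname{dom}P+\operatorname{dom}C$.

Separation makes $I-PC$ invertible on the extended axis [1, Th. 1]. The argument principle then gives

$$N(P,C):=\operatorname{dom}(P\,\#\,C)-\operatorname{dom}P-\operatorname{dom}C=-\tfrac1\pi\Delta\arg\det(I-PC).$$

We shall compute this number from the eigenvalues $\lambda_i$ of $P(j\omega)$ and $\mu_k$ of $C(j\omega)$.

**Lemma 1.** For a separated pair, $N(P,C)=-\frac1{\pi m}\Delta\arg\prod_{i,k}(1-\lambda_i\mu_k)$.

*Proof:* Join the identity on $\mathbb C^m\otimes\mathbb C^m$ to the swap of the factors by unitary matrices $U_t$. By (S3) and [1, Th. 1], the function $\det\big(I-(P\otimes I)U_t^*(C\otimes I)U_t\big)$ never vanishes on the extended axis. Hence $\det(I-PC)^m$ and $\det(I-P\otimes C)$ have equal winding numbers. Both are conjugate symmetric in $\omega$. ∎

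### B. Problem Formulation

For systems of the same size, put

$$d(G,G')=\sup_\omega d_H\big(\mathrm{SG}(G(j\omega)),\mathrm{SG}(G'(j\omega))\big).$$

A pair $(P',C')$ is *within $\varepsilon$* of $(P,C)$ if $d(P,P')\le\varepsilon$ and $d(C,C')\le\varepsilon$. By compactness, every pair sufficiently close to a separated pair is separated.

**Problem 1.** For a separated additive pair $(P,C)$, find the behavior of the *resolution*

$$\varepsilon_p=\inf\{\varepsilon:\ \text{some non-additive }(P',C')\text{ within }\varepsilon\text{ has }\operatorname{dom}P'+\operatorname{dom}C'\le p\}.$$

Suppose that a loop is known to be within $\varepsilon$ of $(P,C)$ and to have at most $p$ unstable open-loop poles. If $\varepsilon<\varepsilon_p$, this information proves additivity. If $\varepsilon>\varepsilon_p$, no valid criterion can deduce additivity from it.

## III. Matrices with Nearly the Same Scaled Graph

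We say that $A$ has *split spectrum* if $\lambda_i\notin\{\lambda_k,\bar\lambda_k\}$ whenever $i\ne k$. The eigenvalues of such a matrix can be reflected individually without moving the scaled graph.

**Lemma 2.** Let $A$ have split spectrum, and choose $\nu_i\in\{\lambda_i,\bar\lambda_i\}$. Exactly one matrix $X$ has eigenvalues $\nu_i$ and satisfies $X+X^*=H$ and $X^*X=Q$. If no $\lambda_i$ is real, then $X$ is the unique solution of the linear system

$$\chi(M)\begin{bmatrix}I\\X\end{bmatrix}=0,\qquad \chi(z)=\prod_i(z-\nu_i),\quad M=\begin{bmatrix}0&I\\-Q&H\end{bmatrix}.\tag{2}$$

*Proof:* Let $y^*A=\lambda y^*$ with $\|y\|=1$, and put

$$A'=A-(\lambda-\bar\lambda)yy^*.\tag{3}$$

Then $A'-A$ is skew-Hermitian, $y^*A'=\bar\lambda y^*$, and $(I-yy^*)A'=(I-yy^*)A$. So $H$ and $Q$ are unchanged. The two matrices agree on the invariant subspace $y^\perp$, so only $\lambda$ is reflected. Repeating (3) produces $X$.

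Any such $X$ satisfies $z^2I-zH+Q=(zI-X^*)(zI-X)$. At $z=\nu_i$, either the first factor is invertible, or $\nu_i$ is real and the factors are mutually adjoint. In both cases the kernel is that of $\nu_iI-X$. Thus the eigenvectors of $X$, and hence $X$, are determined.

Finally, $M\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]X$, and $M$ has the eigenvalues $\lambda_i,\bar\lambda_i$. When these are distinct, the graph of $X$ equals $\ker\chi(M)$. ∎

For the converse we use a form of Kippenhahn's polynomial [16],

$$f_A(c,t)=\det(tI+cH-Q).$$

For real $c$, its roots in $t$ are the squared singular values of $A-cI$, minus $c^2$. In particular,

$$(-1)^mf_A(c,-c^2)=\prod_i\varphi_i(c),\qquad\varphi_i(c)=(c-\lambda_i)(c-\bar\lambda_i).\tag{4}$$

**Lemma 3.** Let $A$ range over a compact set on which $f_A$ is irreducible over $\mathbb R$. Let $d_H(\mathrm{SG}(A),\mathrm{SG}(A'))\le\varepsilon$, with $\varepsilon$ small. Then the coefficients of $f_{A'}-f_A$ are $O(\varepsilon)$. If every matrix in the set also has split spectrum, the eigenvalues of $A'$ can be labeled so that

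$$\operatorname{Re}\lambda_i'=\operatorname{Re}\lambda_i+O(\varepsilon),\qquad|\operatorname{Im}\lambda_i'|=|\operatorname{Im}\lambda_i|+O(\varepsilon).\tag{5}$$

*Proof:* Put $t_A(c)=\|A-cI\|^2-c^2$. Consider real polynomials $h(c,t)$ of total degree at most $m$ and of degree less than $m$ in $t$. On this space, $\max_{|c|\le1}|h(c,t_A(c))|$ is a norm. Indeed, if it vanishes, then $h$ and $f_A$ have infinitely many common zeros, so $f_A$ divides $h$ and $h=0$. By compactness these norms are uniformly equivalent.

By (S1), $A'$ is bounded and $t_{A'}=t_A+O(\varepsilon)$ on $[-1,1]$. For $h=f_{A'}-f_A$ we obtain

$$h(c,t_A(c))=f_{A'}(c,t_A(c))-f_{A'}(c,t_{A'}(c))=O(\varepsilon).$$

This proves the first claim.

With split spectrum, the quadratics $\varphi_i$ are uniformly coprime. Coprime monic factors depend smoothly on their product, so the eigenvalues of $A'$ can be labeled with $\varphi_i'=\varphi_i+O(\varepsilon)$. This gives the first estimate in (5). It gives the second whenever $|\operatorname{Im}\lambda_i|$ exceeds a fixed threshold.

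Below a sufficiently small threshold, put $c=\operatorname{Re}\lambda_i$. Since $\lambda_i$ is simple, the smallest singular value of $A-cI$ is uniformly separated from the others. By the first claim, the product of the others changes by $O(\varepsilon)$ on passing to $A'$. The smallest changes by at most $\varepsilon$, by (S1). Hence $|\det(A-cI)|$ changes by $O(\varepsilon)$. Dividing by the factors $\varphi_k(c)^{1/2}$ with $k\ne i$ gives $|\lambda_i'-c|=|\operatorname{Im}\lambda_i|+O(\varepsilon)$, and (5) follows. ∎

## IV. Reflections of MIMO Systems

**Definition 1.** A system $G\in\mathcal{RL}_\infty^{m\times m}$ is *regular* if:

- **(R1)** $f_{G(j\omega)}$ is irreducible over $\mathbb R$ for every $\omega\in[0,\infty]$;
- **(R2)** $G(j\omega)$ has distinct eigenvalues at $\omega=0,\infty$ and split spectrum for $0<\omega<\infty$;
- **(R3)** the zeros of $\prod_i\operatorname{Im}\lambda_i(\omega)$ in $(0,\infty)$ are simple.

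**Proposition 1.** For every $G\in\mathcal{RL}_\infty^{m\times m}$, the system $G+E_0+E_1/(s+1)$ is regular for almost all real matrices $E_0,E_1$.

*Proof:* See Appendix. ∎

Small perturbations of this form preserve dominance, separation and additivity.

For a regular system the eigenloci $\lambda_i$ are analytic on $[0,\infty]$. The zeros in (R3), called *crossings*, are therefore finite in number. Cut each eigenlocus into pieces at its own crossings. Join two pieces at $\omega=0$ if their values there are non-real conjugates, and do the same at $\omega=\infty$. We call the resulting chains *arcs*. An arc is either closed or has two ends on the real axis.

A *pattern* $\sigma$ assigns a sign to each arc. Writing $\sigma_i(\omega)$ for the sign carried by $\lambda_i(\omega)$, we put

$$\lambda_i^\sigma=\operatorname{Re}\lambda_i+j\sigma_i\operatorname{Im}\lambda_i.$$

A *switch* is a crossing at which the sign changes, and $|\sigma|$ is the number of switches. To include unity feedback, we also count the real static gains $cI$ as regular. They have no arcs and only the empty pattern.

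**Lemma 4.** Let $G$ be regular and let $\sigma$ be a pattern. There is a continuous, conjugate-symmetric function $G^\sigma$ on the extended axis with the same scaled graphs as $G$ and with eigenvalues $\lambda_i^\sigma$. It is analytic except at the points $\pm j\omega_a$, where $\omega_a$ runs over the switches. Near these points,

$$G^\sigma=A_a+|x_a|\,u_av_a^{\mathsf T},\qquad x_a(s)=\frac{\omega_a^2+s^2}{\omega_a^2-s^2},\tag{6}$$

with an analytic matrix $A_a$ and analytic vectors $u_a,v_a$. Moreover, $G^\sigma$ is rational if and only if its characteristic polynomial $\chi^\sigma$ has rational coefficients.

*Proof:* For a static gain take $G^\sigma=G$. Otherwise define $G^\sigma$ by Lemma 2 for $0<\omega<\infty$, and by conjugation for $\omega<0$. Formula (3) shows analyticity away from the switches. At a switch of $\lambda_i$, perform its reflection last. This adds the term $j(\sigma_i-1)(\operatorname{Im}\lambda_i)yy^*$. By (R3), $\sigma_i\operatorname{Im}\lambda_i$ is $|x_a|$ times an analytic function, which gives (6).

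Joined pieces carry equal signs, so $\chi^\sigma$ is analytic across $\omega=0$. For small $\omega\ne0$, the matrix $G^\sigma$ is the unique solution of (2). By Cramer's rule it is meromorphic at $0$. It is bounded, since $\|G^\sigma\|=\|G\|$, and hence analytic. The same argument applies at $\infty$. Cramer's rule in (2) also proves the last assertion. ∎

The next theorem gives the number of unstable poles that a reflection costs.

**Theorem 1.** Let $G$ be regular and fix $\eta>0$. The following hold for all sufficiently small $\varepsilon$.

(i) For every pattern $\sigma$ there is $G'\in\mathcal{RL}_\infty^{m\times m}$ with $\|G'-G^\sigma\|_\infty\le\varepsilon$, hence $d(G,G')\le\varepsilon$, and

$$\operatorname{dom}G'\le|\sigma|L^2/\pi^2+KL.$$

(ii) Let $G'\in\mathcal{RL}_\infty^{m\times m}$ satisfy $d(G,G')\le\varepsilon$. Then there is a pattern $\sigma$ such that the eigenvalues of $G'(j\omega)$ can be matched with the $\lambda_i^\sigma(\omega)$ to within $\eta$ at every frequency, and

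$$\operatorname{dom}G'\ge|\sigma|L^2/\pi^2-KL.$$

If $G^\sigma$ is not rational, then also $\operatorname{dom}G'\ge L/K$. If $G$ and $G'$ are both stable, then all signs of $\sigma$ are $+1$.

*Proof:* See Appendix. ∎

## V. Main Results

### A. A Resolution Theorem

Let $P$ and $C$ be regular and separated. A pattern of the pair consists of one pattern for each system, and $|\sigma|$ counts the switches of both. In view of Lemma 1, put

$$N(\sigma)=-\frac1{\pi m}\sum_{i,k}\Delta\arg(1-\lambda_i^\sigma\mu_k^\sigma).$$

No factor vanishes, since reflected eigenvalues lie in the scaled graphs. Define the *charge* of an arc $\gamma$ of $P$ by

$$w(\gamma)=\frac1{2\pi m}\sum_k\Delta_\gamma\arg\frac{1-\bar\lambda\mu_k}{1-\lambda\mu_k}.$$

Here $\lambda$ runs over the pieces of $\gamma$, each in the direction of increasing frequency. For arcs of $C$, exchange the roles of $\lambda$ and $\mu$.

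When $C=I$, the charge is $-\frac1\pi\Delta_\gamma\arg(1-\lambda)$. It equals $\pm1$ if the ends of $\gamma$ lie on opposite sides of the critical point $1$, and it is zero otherwise.

**Lemma 5.** $N(\sigma)=\sum_\gamma\sigma(\gamma)w(\gamma)$, where the sum runs over the arcs of both systems.

*Proof:* On a frequency interval without crossings, let $\alpha$ and $\beta$ be the increments of $\arg(1-\lambda\mu)$ and $\arg(1-\bar\lambda\mu)$. If $\lambda$ and $\mu$ carry the signs $\sigma'$ and $\sigma''$, the increment of $\arg(1-\lambda^\sigma\mu^\sigma)$ is

$$\sigma'(\alpha-\beta)/2+\sigma''(\alpha+\beta)/2.$$

The term belonging to a static gain vanishes. Now sum over intervals and eigenloci. ∎

Call $\sigma$ *harmful* if $N(\sigma)\ne0$. Let $\kappa$ be the least number of switches of a harmful pattern, with $\kappa=\infty$ if there is none.

**Theorem 2 (Resolution theorem).** Let $P,C\in\mathcal{RL}_\infty^{m\times m}$ be regular, separated and additive. Then $\kappa\in\{0,1,2,\infty\}$, and $\kappa=\infty$ exactly when all charges vanish. For a constant $K$ independent of $p\ge0$, the following hold.

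(i) If $\kappa=\infty$, then $K^{-1}\le\varepsilon_p\le K$.

(ii) If $\kappa\in\{1,2\}$, then

$$K^{-1}e^{-\pi\sqrt{p/\kappa}}\le\varepsilon_p\le Ke^{-\pi\sqrt{p/\kappa}}.$$

(iii) If $\kappa=0$ and no harmful pattern makes both $P^\sigma$ and $C^\sigma$ rational, then $K^{-1}e^{-Kp}\le\varepsilon_p\le Ke^{-p/K}$.

(iv) If $\kappa=0$ and some harmful pattern makes both rational, then $\varepsilon_p=0$ for all large $p$.

*Proof:* Additivity means that the charges sum to zero. If they all vanish, no pattern is harmful, by Lemma 5. Otherwise, reflect a single arc with $w(\gamma)\ne0$. This uses at most two switches and gives $N(\sigma)=-2w(\gamma)\ne0$.

Each product $\prod_{i,k}(1-\lambda_i^\sigma\mu_k^\sigma)$ is bounded away from zero and is real at $\omega=0,\infty$. By Lemma 1 we can therefore fix $\eta>0$ with the following property. Every separated pair whose eigenvalues match $\lambda_i^\sigma,\mu_k^\sigma$ to within $\eta$ has $N(P',C')=N(\sigma)$.

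For the upper bounds, apply Theorem 1(i) to a harmful pattern with $\kappa$ switches. For small $\varepsilon$ this gives a separated, non-additive pair within $\varepsilon$, of total dominance at most $\kappa L^2/\pi^2+KL$. For large $p$, take $L=\pi\sqrt{p/\kappa}-K'$ with $K'$ large if $\kappa\ge1$, and take $L=p/K$ if $\kappa=0$. In case (iv), use $(P^\sigma,C^\sigma)$ itself. The remaining upper bounds follow from $\varepsilon_p\le\varepsilon_0<\infty$, which holds because $(I,I)$ is not additive.

For the lower bounds, take a non-additive pair within a small $\varepsilon$, of total dominance at most $p$. Theorem 1(ii) assigns it a pattern, which must be harmful. This is impossible in case (i). In case (ii) it gives $p\ge\kappa L^2/\pi^2-KL$, so $L\le\pi\sqrt{p/\kappa}+K$. In case (iii) it gives $L\le Kp$. ∎

**Remark 1.** Knowing both open-loop dominances exactly does not remove the obstruction. Arbitrarily small $\mathcal L_\infty$ perturbations of a separated pair preserve $N$, and they can raise either dominance at will. The additive and non-additive pairs can thus be given equal dominances, at a cost of at most $\operatorname{dom}P+\operatorname{dom}C$ further poles. Small perturbations also remove any unstable pole-zero cancellation.

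### B. Specializations

**Corollary 1.** For a regular separated pair, the following are equivalent:

(i) All charges vanish.

(ii) For some $\varepsilon>0$, every pair within $\varepsilon$ is additive, whatever its dominances.

Condition (1) implies both.

*Proof:* Either statement makes the nominal pair additive, so Theorem 2 gives the equivalence. Under (1), the product $\prod_{i,k}(1-\tau\lambda_i^\sigma\mu_k^\sigma)$ is nonzero for $0\le\tau\le1$ and real at $\omega=0,\infty$. Hence $N(\sigma)=0$ for all $\sigma$, and Lemma 5 gives (i). ∎

Among stable systems, a regular separated loop that is stable can always be certified without a homotopy.

**Corollary 2.** Let $P$ and $C$ be regular, stable and separated, and let $P\,\#\,C$ be stable. Then $\varepsilon_0>0$. That is, all stable pairs of any order with sufficiently close scaled graphs form stable loops.

*Proof:* By the last assertion of Theorem 1(ii), such a pair has the pattern with all signs $+1$. As in the proof of Theorem 2, $N(P',C')=N(P,C)=0$. ∎

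### C. Examples of All Five Behaviors

A non-normal $2\times2$ matrix has irreducible $f_A$. Indeed, the discriminant of $f_A$ in $t$ is twice the squared Frobenius norm of the traceless part of $Q-cH$. If it is a perfect square, then either $H$ or some $(A-cI)^*(A-cI)$ is scalar, and $A$ is normal.

**Example 2.** Let $C=I$, $q=\frac{s+6}{s+1}$ and $g=3\frac{1-s}{1+s}$. The following loops are regular, separated and additive.

| $I-P$ | Charges | $\kappa$ | Order of $\varepsilon_p$ |
|---|---|---|---|
| $\left[\begin{smallmatrix}q&1\\0&-q\end{smallmatrix}\right]$ | $0,0$ | $\infty$ | $1$ |
| $q^3\left[\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\right]$ | $1,0,-1,0$ | $2$ | $e^{-\pi\sqrt{p/2}}$ |
| $q^4$ | $1,0,-1$ | $1$ | $e^{-\pi\sqrt p}$ |
| $\left[\begin{smallmatrix}g&-2\\1/2&0\end{smallmatrix}\right]$ | $1,-1$ | $0$ | $e^{-\Theta(p)}$ |
| $\left[\begin{smallmatrix}g&1\\0&1/g\end{smallmatrix}\right]$ | $1,-1$ | $0$ | eventually $0$ |

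The four matrices are non-normal at every frequency. The five determinants are $-q^2,q^6,q^4,1,1$, which gives separation, by (S1), and additivity. The phase lag of $q$ is $\arctan\frac{5\omega}{6+\omega^2}$. It rises to about $45.6^\circ$ and then falls to zero.

- In the first row there are no crossings. Condition (1) fails at $\omega=0$, $\tau=1/7$, so the criterion of Corollary 1 is strictly weaker than (1).
- In the second row, $I-P$ has the eigenvalues $q^3e^{\pm j\pi/3}$. One crosses the positive real axis twice, and the other crosses the negative real axis twice. The four arcs form a cycle, so every nonconstant pattern has at least two switches.
- The third row is Example 1, with crossings at $\omega=2,3$.
- In the fourth row the eigenvalues are $\nu$ and $1/\nu$, where $\nu+1/\nu=g$ and $|\nu|>1$. There are no crossings. If reflecting just one of them gave a rational characteristic polynomial, its common factor with the original would make $\nu$ rational. This is impossible, since $g^2-4$ has simple zeros.
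- In the fifth row, reflection replaces $g(s)$ by the rational function $g(-s)$.

## VI. Conclusion

For regular separated loops, the homotopy in the scaled graph dominance theorem can be relaxed to the vanishing of the arc charges. It can be relaxed no further if a fixed error is to be tolerated at every dominance. A bound on the open-loop dominance certifies more loops, and Theorem 2 gives the accuracy that this requires. The constants depend on the nominal pair, while the two root-exponential rates do not. We have not treated overlapping graphs or non-regular systems, including strictly proper systems with several channels.

## Appendix

Besides the two-constants theorem [17], we use three classical results.

- **(T1)** [12] There are real rational functions $r_n$ of degree at most $n$ with $\big|r_n(x)-|x|\big|\le Ke^{-\pi\sqrt n}$ on $[-1,1]$.
- **(T2)** (Bernstein–Walsh [17].) Let $E$ be a finite union of closed subarcs of the unit circle, other than the whole circle. A function holomorphic near $E$ has polynomial approximants of degree at most $n$ with error at most $Ke^{-n/K}$ on $E$ and modulus at most $Ke^{Kn}$ on the circle.
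- **(T3)** (Cartan [18].) Given $a_1,\dots,a_n$ and $\delta>0$, we have $\prod_i|s-a_i|\ge(\delta/e)^n$ outside discs whose radii sum to at most $2\delta$.

For $G=cI$, Theorem 1 is immediate, since (S1) gives $\|G'-cI\|_\infty\le d(G,G')$. We assume (R1)–(R3) in its proof.

### Proof of Theorem 1(i)

Map the axis to the unit circle by $\xi=(1-s)/(1+s)=e^{j\theta}$. A real matrix Laurent polynomial of degree $n$ in $\xi$ has dominance at most $mn$. If $|\sigma|=0$, truncate the Laurent series of $G^\sigma$ at degree $O(L)$.

Otherwise, partition the circle into conjugate-symmetric sets $I_0,\dots,I_{|\sigma|}$. For $a\ge1$, the set $I_a$ consists of two short intervals around $\pm\omega_a$. On slightly larger closed sets $I_a'$, none of which is the whole circle, formula (6) holds with conjugate-symmetric analytic factors. For $a=0$ its second term is absent.

By (T2) there are real polynomials $\hat A_a,\hat u_a,\hat v_a$ in $\xi$, of degree $O(L)$, that approximate these factors to within $\varepsilon$ on $I_a'$. They are bounded by $\varepsilon^{-K}$ on the circle. By (T1) there is a rational $r$ of degree at most $L^2/\pi^2+1$ that approximates $|x|$ to within $K\varepsilon$. Note that $x_a$ maps the axis into $[-1,1]$.

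Convolve the indicator of $I_a$ with the normalized kernel $\cos^{2n}(\theta/2)$. This gives nonnegative even trigonometric polynomials $\phi_a$ of degree at most $n$. They sum to one, and $\phi_a\le Ke^{-n/K}$ off $I_a'$. If $n$ is a sufficiently large multiple of $L$, then

$$G'=\sum_{a\ge0}\phi_a\hat A_a+\sum_{a\ge1}(\phi_a\hat u_a)\,r(x_a)\,\hat v_a^{\mathsf T}$$

satisfies $\|G'-G^\sigma\|_\infty\le K\varepsilon$.

The function $r(x_a(s))$ is even in $s$, has degree at most $2\deg r$, and is bounded on the axis. Its dominance is therefore at most $\deg r$. Each term of the second sum is a cascade of a column, this scalar, and a row. Dominance is subadditive under sums and cascades, so $\operatorname{dom}G'\le|\sigma|\deg r+KL$. Replacing $\varepsilon$ by $\varepsilon/K$ changes this bound by $O(L)$. ∎

### Proof of Theorem 1(ii)

*Step 1: The pattern.* We may assume that $\eta$ is small compared with the gaps between the eigenvalues at $0$ and at $\infty$. Choose $J=[\delta,1/\delta]$ with all crossings in its interior, such that each $\lambda_i$ varies by less than $\eta/4$ on $[0,\delta]$ and on $[1/\delta,\infty]$.

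On $J$, Lemma 3 gives continuous eigenvalues $\lambda_i'$ satisfying (5). By (R3), $\operatorname{Im}\lambda_i'$ can vanish only within $O(\varepsilon)$ of a crossing of $\lambda_i$. On the rest of each piece, the sign of $\operatorname{Im}\lambda_i'/\operatorname{Im}\lambda_i$ is a constant, which we take as $\sigma_i$. Then

$$\lambda_i'=\lambda_i^\sigma+O(\varepsilon)\quad\text{on }J.\tag{7}$$

On $[0,\delta]$, consider the discs of radius $\eta/2$ about the eigenvalues of $G(0)$. By (4) and the first part of Lemma 3, $G'(j\omega)$ has one eigenvalue in each disc with a real center. It has two in each union of two conjugate discs. At $\omega=0$ these two lie in different discs, because $G'(0)$ is real. By continuity they remain so up to $\omega=\delta$.

Hence joined pieces carry equal signs, and the matching holds to within $\eta$ on $[0,\delta]$. The same argument applies at $\infty$. Thus $\sigma$ is a pattern.

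*Step 2: The cost of the switches.* Let $h=\operatorname{tr}G'$, and let $B$ be the Blaschke product of its poles in $\mathbb C_+$. Then $\deg B\le\operatorname{dom}G'$. By (S1) and the maximum principle, $|Bh|\le K$ in $\mathbb C_+$.

Let $\omega_*$ be one of the $2|\sigma|$ frequencies $\pm\omega_a$. On the two sides of $j\omega_*$, the function $\operatorname{tr}G^\sigma$ agrees with functions $h_+$ and $h_-$ holomorphic near $j\omega_*$. Their difference is $\pm2j\operatorname{Im}\lambda_i$ on the axis, so it has a simple zero at $j\omega_*$.

Fix a small $\rho\le1/2$. On the half-disc $|\zeta|\le\rho$, $\operatorname{Re}\zeta\ge0$, put

$$U_\pm(\zeta)=\big(B(h-h_\pm)\big)(j\omega_*+\zeta),\qquad F_\pm(\zeta)=\frac{U_\pm(\zeta)\,\overline{U_\pm(\bar\zeta)}}{\zeta+\varepsilon}.$$

On the diameter, (7) bounds one factor of the numerator by $K\varepsilon$ and the other by $K(|\zeta|+\varepsilon)$. So $|F_\pm|\le K\varepsilon$ there, while $|F_\pm|\le K$ on the semicircle. At a real point $y\in(0,\rho)$, the semicircle has harmonic measure $\frac4\pi\arctan(y/\rho)\le2y/\rho$. The two-constants theorem gives

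$$|U_\pm(y)|^2\le Ky\,\varepsilon^{1-2y/\rho},\qquad\varepsilon\le y\le\rho.$$

On the other hand, $|U_+(y)-U_-(y)|\ge y\,|B(j\omega_*+y)|/K$. Therefore

$$-2\log|B(j\omega_*+y)|\ge\log(y/\varepsilon)-2Ly/\rho-K.$$

Integrating over $[\varepsilon,\rho]$ and using $|B|\le1$, we obtain

$$\int_0^\rho-\log|B(j\omega_*+y)|\,\frac{dy}y\ \ge\ \frac{L^2}4-KL.\tag{8}$$

We claim that, for small $\rho$, each zero $b+j\beta$ of $B$ contributes at most $\pi^2/2$ to the *sum* of the $2|\sigma|$ integrals (8). Its contribution to $-\log|B(j\omega_*+y)|$ is

$$\frac12\log\Big(1+\frac{4yb}{(y-b)^2+(\beta-\omega_*)^2}\Big).$$

For the $\omega_*$ nearest to $\beta$, this is at most $\log\big|\frac{y+b}{y-b}\big|$. The integral of the latter against $dy/y$ over $(0,\infty)$ is $\pi^2/2$. The unused range $y\ge\max(b,1)$ accounts for at least $\int_{\max(b,1)}^\infty2b\,y^{-2}dy=2\min(b,1)$ of it.

For every other $\omega_*$ we have $|\beta-\omega_*|\ge D$, where $2D$ is the least gap between these frequencies. The contribution is then at most

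$$\int_0^\rho\frac{2b\,dy}{(y-b)^2+D^2}\le\rho\,(2D^{-2}+8)\min(b,1).$$

Choosing $\rho$ with $|\sigma|\rho(2D^{-2}+8)\le1$ proves the claim. Summing (8) now gives

$$\frac{\pi^2}2\deg B\ge2|\sigma|\Big(\frac{L^2}4-KL\Big),$$

which is the asserted bound.

*Step 3: Non-rational reflections.* By Step 2 we may assume $|\sigma|=0$. Let $\chi$ be the characteristic polynomial of $G$. Near the axis,

$$\chi^\sigma(z,s)\chi^\sigma(z,-s)=\chi(z,s)\chi(z,-s).$$

Suppose that every coefficient of $\chi^\sigma$ extended meromorphically to $\mathbb C_+$. Polynomial division would then extend the coefficients to the left half-plane as well. They would be rational, and so would $G^\sigma$, by Lemma 4.

Hence some coefficient $\psi$ is an algebraic function with nontrivial monodromy in $\mathbb C_+$. Let $\Phi(s,\psi)=0$ be its irreducible equation, of degree $\ell$ in $\psi$. Divide $\Phi$ by a power of $1+s$ so that its coefficients are bounded in $\mathbb C_+$.

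Choose a path through $\mathbb C_+$, with both ends interior to $jJ$, along which $\psi$ continues to a different branch. We may take it to avoid the zeros of the discriminant and of the leading coefficient of $\Phi$. We may also take it to consist of horizontal and vertical segments, the first and last being horizontal. Small parallel shifts of the segments preserve these properties.

Let $\psi'$ be the corresponding coefficient for $G'$. As a sum of minors, it has at most $n=\operatorname{dom}G'$ poles in $\mathbb C_+$. Let $B$ be their Blaschke product. The function $B^\ell\Phi(s,\psi'(s))$ is bounded by $K$ in $\mathbb C_+$, and by $K\varepsilon$ on $jJ$ because of (7). By the two-constants theorem it is bounded by $K\varepsilon^{1/K}$ on all the shifted paths.

Factors of $B$ with sufficiently distant zeros have modulus at least $1/2$ on these paths. Apply (T3) to the other zeros, and shift the segments to miss the exceptional discs. On the resulting path $|B|\ge e^{-Kn}$, so

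$$|\Phi(s,\psi'(s))|\le K\varepsilon^{1/K}e^{Kn}.$$

The roots of $\Phi(s,\cdot)$ are uniformly separated there. If the right side were below a fixed threshold, $\psi'$ would follow a single continuous root along the path. This contradicts $\psi'=\psi+O(\varepsilon)$ at both ends. Hence $n\ge L/K$ for small $\varepsilon$.

*Step 4: Stable systems.* For $1\le n\le m$, put $\phi_n=\operatorname{tr}(G')^n-\operatorname{tr}G^n$. The number $2\operatorname{Re}\operatorname{tr}A^n$ is the $n$th power sum of the roots of (4). So $\operatorname{Re}\phi_n=O(\varepsilon)$ on the axis, by Lemma 3.

If $G$ and $G'$ are stable, then $\phi_n$ is stable and $\phi_n(1)$ is real. Parseval's identity in the variable $\xi$ gives $\phi_n=O(\varepsilon)$ in $L^2(d\omega/(1+\omega^2))$. By (7), $\operatorname{tr}(G^\sigma)^n-\operatorname{tr}G^n$ is $O(\varepsilon)$ in $L^2(J)$. If $\sigma$ reflects some arc, then (R2) makes one of these $m$ differences a fixed nonzero continuous function on $J$. There are finitely many patterns, so this is impossible for small $\varepsilon$. ∎

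### Proof of Proposition 1

Let $Z\subset\mathbb C^{m\times m}$ be the semialgebraic set of matrices that have non-split spectrum, two real eigenvalues, or reducible $f_A$. We show that $Z$ has real codimension at least two.

Each of the first two properties imposes two real conditions on the spectrum. Elsewhere the map $A\mapsto(H,Q)$ is finite-to-one, by Lemma 2, between spaces of dimension $2m^2$. It therefore suffices to treat reducibility in the space of Hermitian pairs.

A repeated eigenvalue of $H$ has codimension three. So fix $H=\operatorname{diag}(h_i)$ with distinct $h_i$. The roots in $t$ of a factor of $f_A$ have a sum that is affine in $c$. Substitute $u=-1/c$. If $f_A$ is reducible, there is then a nonempty proper index set $S$ such that the eigenvalues of $H+uQ$ near $\{h_i:i\in S\}$ have a sum affine in $u$.

By the perturbation series for simple eigenvalues, the coefficients of $u^2$ and $u^3$ give

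$$\sum_{i\in S,\,k\notin S}\frac{|Q_{ik}|^2}{h_i-h_k}=0,\qquad\sum_{i\in S,\,k\notin S}\frac{|Q_{ik}|^2(Q_{kk}-Q_{ii})}{(h_i-h_k)^2}=R,\tag{9}$$

where $R$ does not involve the diagonal of $Q$. The first equation is a nontrivial condition on the off-diagonal entries. The second is a nontrivial condition on the diagonal, unless all the displayed $Q_{ik}$ vanish, which has codimension at least two. This proves the claim about $Z$.

For a real matrix $A=H/2+T$ with $T$ skew-symmetric, the first equation in (9) is still nontrivial. Indeed, it fails for $T=e_ie_k^{\mathsf T}-e_ke_i^{\mathsf T}$ with $i\in S$ and $k\notin S$. Hence almost every real matrix has irreducible $f_A$ and distinct eigenvalues. This settles the frequencies $0$ and $\infty$.

For each $0<\omega<\infty$, the map $(E_0,E_1)\mapsto G(j\omega)+E_0+E_1/(1+j\omega)$ is an affine bijection onto $\mathbb C^{m\times m}$. The triples $(\omega,E_0,E_1)$ sent into $Z$ thus form a semialgebraic set of dimension at most $2m^2-1$. Its projection to $(E_0,E_1)$ has measure zero. This gives (R1) and (R2), and shows that at most one eigenvalue is real at a time.

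Outside $Z$, the matrices with a real eigenvalue form a smooth hypersurface. Parametric transversality gives (R3) for almost all $(E_0,E_1)$. ∎

## References

[1] C. Chen, T. Chaffey and R. Sepulchre, "Graphical dominance analysis for linear systems: A frequency-domain approach," arXiv:2504.14394, 2025.

[2] F. Forni and R. Sepulchre, "Differential dissipativity theory for dominance analysis," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] E. K. Ryu, R. Hannah and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[4] T. Chaffey, F. Forni and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[5] E. Baron-Prada, A. Anta, A. Padoan and F. Dörfler, "Mixed small gain and phase theorem: A new view using scale relative graphs," arXiv:2503.13367, 2025.

[6] J. P. J. Krebbekx, R. Tóth and A. Das, "Scaled relative graph analysis of Lur'e systems and the generalized circle criterion," arXiv:2411.18318, 2024.

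[7] J. P. J. Krebbekx, E. Baron-Prada, R. Tóth and A. Das, "Computing the hard scaled relative graph of LTI systems," arXiv:2511.17297, 2025.

[8] S. van den Eijnden, C. Chen, K. Scheres, T. Chaffey and A. Lanzon, "On phase in scaled graphs," arXiv:2504.21448, 2025.

[9] D. Zhang, X. Yang, A. Ringh and L. Qiu, "The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems," arXiv:2507.19918, 2025.

[10] D. Zhang, D. Zhao, P. Braun and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[11] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[12] H. Stahl, "Best uniform rational approximation of $|x|$ on $[-1,1]$," *Russian Acad. Sci. Sb. Math.*, vol. 76, 1993.

[13] A. A. Gonchar, "Estimates of the growth of rational functions and some of their applications," *Math. USSR-Sb.*, vol. 1, 1967.

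[14] R. Pates, "The scaled relative graph of a linear operator," arXiv:2106.05650, 2021.

[15] I. Gohberg, P. Lancaster and L. Rodman, *Matrix Polynomials*. Academic Press, 1982.

[16] R. Kippenhahn, "Über den Wertevorrat einer Matrix," *Math. Nachr.*, vol. 6, 1951.

[17] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.
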